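# Sharp Stability and Mis-specification Rates for the $L_2$ Projection onto Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wager [2013] estimates a univariate Gaussian location mixture with unit noise variance by $L_2$-projecting the empirical distribution onto the model. He shows that this projection is stable under smoothing, uniformly continuous in Mallows distance, and robust to mis-specification. We find the best possible form of each statement, up to constant factors. Smoothing with a centered probability kernel of finite variance and small bandwidth $h$ moves the projection by order $h^2$ in the worst case, with no logarithmic loss. The modulus of continuity in the Mallows distance of order $p$ is $\delta\log(1/\delta)^{\max\{1/2,\,1/4+1/(2p)\}}$. Mis-specification speeds up convergence: outside the model, the projection is always estimated at the parametric rate. Over distributions whose smoothed $L_1$ distance from the model is at least a small $\Delta$, and whose $p$-th moment is bounded by a large enough constant, the minimax squared error is $\min\{\Delta^{-1/p},\sqrt{\log n}\}/n$, and the projection estimator attains it. The upper bounds rest on a local bandwidth for the projection, obtained from Hörmander's $\bar\partial$-estimate.

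Keywords: minimax lower bound, minimum distance estimator, mixture model, model mis-specification, modulus of continuity.

## 1 Introduction

Suppose that we observe
$$X_i=\mu_i+\varepsilon_i,\qquad \mu_i\sim G,\quad \varepsilon_i\sim\mathcal N(0,1),\qquad 1\le i\le n,$$
with all variables independent. Write $\varphi$ for the standard normal density. The marginal density of the $X_i$ then lies in $\mathcal E=\{\varphi*G: G\text{ a sub-probability measure}\}$. Wager [2013] introduced the operator
$$P\psi=\operatorname{argmin}_{f\in\mathcal E}\left\{\|f\|_2^2-2\langle\psi,f\rangle\right\},\qquad \langle\psi,f\rangle=\int f\,d\psi,$$
and the estimator $\hat f_{NLP}=P\psi_n$, where $\psi_n$ is the empirical distribution.

That paper gives three guarantees for inputs that need not belong to the model. The effect of kernel smoothing on $P\psi$ vanishes uniformly with the bandwidth (its Theorem 2.1). The map $P$ is uniformly continuous in Mallows distance (its Corollary 2.3). For samples from a bounded density $\psi$ with rapidly decaying tails, $\hat f_{NLP}$ converges to $P\psi$ at rate $n^{-1/2+o(1)}$ (its Theorem 2.6).

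We determine how far these guarantees can be improved. (a) The worst-case effect of smoothing has the same order as for the single input $\psi=\varphi$. (b) In contrast, $P$ is not Lipschitz in any Mallows distance. We find the exact power of the logarithm, which changes form at order $p=2$. (c) The risk is $O(1/n)$ at every distribution outside the model, with no density or moment assumption. (d) We find the minimax risk as a function of the distance from the model and the tail class, and $\hat f_{NLP}$ attains it without knowing either. (e) Binning the input at width $w$, as in Wager's algorithm, has worst-case effect $w\sqrt{\log(1/w)}$.

Since $P$ is non-linear and non-local, one might fear that a spike in the data is amplified whenever the model fits well somewhere else. Our main tool rules this out: *$P$ responds to a perturbation at a given place and frequency only if the model already fits at that place, up to a comparable frequency.*

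### 1.1 Related Methods

Within the model, the minimax squared error has order $\sqrt{\log n}/n$ [Kim, 2014]. Our lower bound, like Kim's, perturbs the mixing density by oscillating functions. It must also follow their effect through $P$, for which we have no formula outside the model.

For non-parametric maximum likelihood, Polyanskiy and Wu [2020] bound the number of fitted atoms by counting complex zeros of the gradient function of Lindsay [1983]. Zhang and Volgushev [2026] prove a parametric rate, and Han et al. [2026] a stochastically bounded number of atoms, when the truth is a fixed finite mixture. We also continue a gradient function to the complex plane, but use its local size to get bounds that hold for all input distributions. Mis-specification is known to accelerate the local convergence of the Grenander estimator [Jankowski, 2014], and Barber and Samworth [2021] quantify the continuity of the log-concave projection. We know of no earlier sharp moduli, or sharp rates in terms of the mis-specification, for $P$.

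Our proof builds dual certificates, as in super-resolution [Candès and Fernandez-Granda, 2013]. The use of $\bar\partial$-estimates with singular weights, and the device of spreading mass over discs, come from interpolation theory [Berndtsson and Ortega-Cerdà, 1995]. The reflection step is a form of the moving plane argument in potential theory [Gustafsson and Sakai, 1994].

## 2 Theoretical Results

Proofs are in the appendix. Unless stated otherwise, $\psi$ is an arbitrary probability measure on $\mathbb R$, and $c,C$ are positive absolute constants that may change between occurrences. We make no attempt to optimize them.

### 2.1 The Local Bandwidth

Define the smoothed residual, its supremum, and the slack by
$$D=\varphi*(\psi-P\psi),\qquad \lambda=\sup_{\mathbb R} D,\qquad s=\lambda-D. \tag{1}$$
On the real line $0\le s<1$. The number $\lambda$ is the Lagrange multiplier of the mass constraint, and it is positive exactly when $\psi\notin\mathcal E$ (Proposition A.1). The *local bandwidth* is
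$$R_\psi(x)=1+\inf_{\mu\in\mathbb R}\left\{|x-\mu|+\sqrt{\log(1/s(\mu))}\right\}. \tag{2}$$
It is infinite for $\psi\in\mathcal E$ and is otherwise 1-Lipschitz. It is large at $x$ when the slack is very small on a long interval around $x$.

We measure the content of a function or measure $g$ at location $x$ and frequency $y$ by
$$Vg(x+iy)=\int\varphi(t-x)e^{iyt}\,g(dt).$$

**Theorem 2.1** (Local Bandwidth). *There is an absolute constant $C_0$ with the following property. Suppose that $\|\varphi*(\psi_1-\psi_0)\|_\infty\le\delta$ with $0<\delta\le1$, and put*
$$g=P\psi_1-P\psi_0,\qquad N^2=\langle\psi_1-\psi_0,g\rangle,\qquad R=\min\left\{R_{\psi_0},\sqrt{\log(e/\delta)}\right\}.$$
*Then $\|g\|_2\le N$. If $y\in\mathbb R$, and $\mathcal X\subset\{x:C_0R(x)\le|y|\}$ consists of points at mutual distance at least 1, then*
$$\sum_{x\in\mathcal X}|Vg(x+iy)|^2\le Ce^{-cy^2}\left(N+\delta^{10}\right)^2 .$$

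### 2.2 Stability and Uniform Continuity

**Theorem 2.2** (Exact Smoothing Rate). *If $K$ is the law of a random variable $\xi$ with finite second moment, then*
$$\sup_\psi\|P(K*\psi)-P\psi\|_2\le C\left(|\mathbb E\xi|+\mathbb E\xi^2\right),$$
*where $\psi$ may range over all sub-probability measures. If $K_h$ is the law of $h\xi$ and $\mathbb E\xi^2>0$, then as $h\to0$, with constants depending on $K$,*
$$\sup_\psi\|P(K_h*\psi)-P\psi\|_2\asymp\begin{cases}h^2,&\mathbb E\xi=0,\\ h,&\mathbb E\xi\ne0.\end{cases}$$

For $1\le p\le\infty$, let $d_p(\psi_0,\psi_1)$ be the infimum of $\|X-Y\|_{L_p}$ over couplings of $\psi_0$ and $\psi_1$. Wager's Corollary 2.3 concerns $p=1$.

**Theorem 2.3** (Exact Modulus of Continuity). *For $1\le p\le\infty$, as $\delta\to0$,*
$$\sup_{d_p(\psi_0,\psi_1)\le\delta}\|P\psi_1-P\psi_0\|_2\asymp\delta\,\big(\log(1/\delta)\big)^{\max\left\{\frac12,\ \frac14+\frac1{2p}\right\}} .$$

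In both theorems the worst-case order is attained by inputs in $\mathcal E$, on which $P$ is the identity. Allowing arbitrarily spiky inputs therefore costs only a constant factor.

### 2.3 Rate of Convergence under Model Mis-specification

**Theorem 2.4** (Risk at an Arbitrary Distribution). *Let $X_1,\dots,X_n$ be independent draws from $\psi$, with $n\ge2$. Then*
$$\mathbb E\|\hat f_{NLP}-P\psi\|_2^2\le\frac Cn\,\mathbb E\min\left\{R_\psi(X_1),\sqrt{\log n}\right\}.$$
*In particular, the risk is at most $C/(\lambda n)$ whenever $\psi\notin\mathcal E$.*

Each region thus contributes to the bound according to how well the model fits there. For $\psi\in\mathcal E$ we recover the minimax rate, which Wager asked about.

To state a lower bound, we measure mis-specification by
$$\Delta(\psi)=\inf_{f\in\mathcal E}\|\varphi*(\psi-f)\|_1 .$$
Some smoothing is needed in this definition. A very fine discretization of a mixture is far from $\mathcal E$ in total variation, although $P$ can barely tell the difference. We consider three tail conditions, each with a length scale $\ell(\Delta)$.

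| Tail condition | $\ell(\Delta)$ |
|---|---|
| $\mathbb E\exp(\lvert X\rvert^\alpha/M)\le2$, where $0<\alpha\le2$ | $(\log(1/\Delta))^{1/\alpha}$ |
| $\mathbb E\lvert X\rvert^p\le M$, where $p>0$ | $\Delta^{-1/p}$ |
| none | $\infty$ |

**Theorem 2.5** (Minimax Rate under Mis-specification). *Fix one of these conditions, with $M$ sufficiently large in terms of $\alpha$ or $p$. Let $\mathcal C_\Delta$ consist of the distributions that satisfy it and have $\Delta(\psi)\ge\Delta$. There is $\Delta_0>0$ such that, for all $0<\Delta\le\Delta_0$ and $n\ge2$,*
$$\inf_{\hat f}\sup_{\psi\in\mathcal C_\Delta}\mathbb E\|\hat f-P\psi\|_2^2\ \asymp\ \sup_{\psi\in\mathcal C_\Delta}\mathbb E\|\hat f_{NLP}-P\psi\|_2^2\ \asymp\ \frac{\min\{\ell(\Delta),\sqrt{\log n}\}}{n}.$$
*The infimum is over all estimators. The constants and $\Delta_0$ depend only on the tail condition.*

So tail conditions are not needed for convergence, but they determine how much mis-specification helps. Without them, the parametric rate holds at every $\psi\notin\mathcal E$, yet no estimator achieves it uniformly over $\mathcal C_\Delta$.

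## 3 Computation

Wager's algorithm replaces its input by a histogram $H_w\psi$, which spreads the mass of each bin $[jw,(j+1)w)$ uniformly over that bin. This operation is not a convolution, and its worst-case effect is larger than that of smoothing.

**Theorem 3.1** (Exact Binning Rate). *As $w\to0$,*
$$\sup_\psi\|P(H_w\psi)-P\psi\|_2\asymp w\sqrt{\log(1/w)} .$$
*The lower bound remains true if $P(H_w\psi)$ is replaced by any function of the histogram.*

To keep the binning error within the statistical order $n^{-1/2}(\log n)^{1/4}$ for every input, it is therefore necessary and sufficient to take $w=O(n^{-1/2}(\log n)^{-1/4})$. This is a worst-case statement, and typical samples may permit wider bins.

## A Proofs

We write $\zeta$ for a complex variable, $\eta=\operatorname{Im}\zeta$, $B(z,r)$ for a disc, $\iint$ for integration against area, and $\nabla^2$ for the distributional Laplacian. Let $\gamma=\varphi*\varphi$. Given $\psi_0$ and $\psi_1$, set
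$$\psi_t=(1-t)\psi_0+t\psi_1,\qquad f_t=P\psi_t=\varphi*G_t,$$
and let $D_t,\lambda_t,s_t$ be as in (1). We keep the notation $g$ and $N$ of Theorem 2.1.

**Proposition A.1.** *If $P\psi=\varphi*G$, then $G$ is a probability measure carried by the zeros of $s$. The function $s$ is entire, with $|s(\zeta)|\le2e^{\eta^2/2}$. If $\psi\notin\mathcal E$, then $\lambda>0$ and $s$ has finitely many real zeros. Moreover,*
$$N^2=\|g\|_2^2+\int s_0\,dG_1+\int s_1\,dG_0. \tag{3}$$
*If $\|\varphi*(\psi_1-\psi_0)\|_\infty\le\delta\le1$, then for $0\le t\le1$,*
$$\|f_t-f_0\|_2\le N\le\sqrt{2\delta},\qquad \|s_t-s_0\|_\infty\le4\sqrt\delta. \tag{4}$$

*Proof.* By convexity,
$$\langle\psi-P\psi,\ f-P\psi\rangle\le0\quad\text{for all }f\in\mathcal E. \tag{5}$$
Since $D$ vanishes at infinity, $\lambda\ge0$, and (5) says that $\int D\,dG=\lambda$. If $\lambda=0$, then $D\le0$ and $\int D\ge0$, so $D\equiv0$ and $\psi=P\psi$. If $\lambda>0$, then $G$ has mass one and is carried by $\{s=0\}$. This set is finite because $s$ is analytic and tends to $\lambda$. The growth bound follows from $|\varphi(x+iy)|=e^{y^2/2}\varphi(x)$.

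Next, $N^2-\|g\|_2^2=\int(D_1-D_0)\,d(G_1-G_0)$, which gives (3). Applied to $\psi_t,\psi_{t'}$, (3) shows that $m(t)=\langle\psi_1-\psi_0,f_t\rangle$ is non-decreasing. Hence
$$\|f_t-f_0\|_2^2\le t\,(m(t)-m(0))\le N^2=\int\varphi*(\psi_1-\psi_0)\,d(G_1-G_0)\le2\delta .$$
Finally, $\|s_t-s_0\|_\infty\le2\|D_t-D_0\|_\infty\le2(\delta+\|\varphi\|_2N)\le4\sqrt\delta$. □

We use the following standard identities, where $z=x+iy$ and $e_z(t)=\varphi(t-x)e^{iyt}$:
$$|Vb(z)|=e^{-y^2/2}|\varphi*b(z)|,\qquad \iint|Vb|^2=\sqrt\pi\,\|b\|_2^2,\qquad b=\frac1{\sqrt\pi}\iint Vb(z)\,\overline{e_z}. \tag{6}$$
Gaussian integration gives $\left|\int e_z\overline{e_\zeta}\right|=\gamma(0)e^{-|z-\zeta|^2/4}$, and so
$$|Vg(z)|\le e^{-y^2/4}\,\gamma*(G_0+G_1)(x). \tag{7}$$
It also gives
$$\gamma(t)e^{i\xi t}=e^{\xi^2}\int\varphi(t-\mu)\,\varphi(\mu)e^{2i\xi\mu}\,d\mu. \tag{8}$$

We need two results from complex analysis.

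* [Bargmann, 1961] Every entire $F$ with $\iint|F|^2e^{-\eta^2}<\infty$ equals $\varphi*b$ for some complex-valued $b\in L_2(\mathbb R)$.
* [Hörmander, 1965] Let $\Phi$ be subharmonic on $\mathbb C$ with $\nabla^2\Phi\ge a>0$, and let $\iint|H|^2e^{-\Phi}<\infty$. Then $\bar\partial W=H$ has a solution with $\iint|W|^2e^{-\Phi}\le(C/a)\iint|H|^2e^{-\Phi}$.

**Lemma A.2.** *There is an absolute constant $A\ge15$ with the following property. Let $u\ge0$ on $\mathbb C$, with $u-\eta^2/2$ superharmonic and $u(z_0)\le2r^2$. Then there is $v\ge0$ with $\nabla^2v\le11/10$, such that $v=0$ on $B(z_0,5r)$ and $v=u$ for $|\zeta-z_0|>Ar$.*

*Proof.* Take $z_0=0$. A non-negative superharmonic function $U$ on $B(0,2S)$ satisfies
$$\iint_{B(0,S)}(U+S|\nabla U|)\le CS^2U(0).$$
Indeed, this holds for Green and Poisson kernels, and hence in general by the Riesz representation. Applying it to $U=u+S^2-|\zeta|^2/4$ gives
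$$\iint_{B(0,S)}(u+S|\nabla u|)\le CS^4\qquad(S\ge r). \tag{9}$$

Fix a smooth $\chi_0$ with values in $[0,1]$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For $0<\epsilon<1$, put
$$\chi(\zeta)=\chi_0\big(\epsilon\log(|\zeta|/(10r))\big),\qquad E=|2\nabla\chi\cdot\nabla u+u\nabla^2\chi| .$$
Then $\nabla^2(\chi u)\le1+E$. The function $E$ is supported in $10r\le|\zeta|\le10re^{1/\epsilon}$, and $E\le C\epsilon(|\nabla u|/|\zeta|+u/|\zeta|^2)$.

We now spread out $E$. Let $b(\zeta)=\frac1{2\pi}\{\log(1/|\zeta|)-(1-|\zeta|^2)/2\}$ on the unit disc, and $b=0$ outside it. Then $b\ge0$ and $\nabla^2b=-\delta_0+\pi^{-1}1_{B(0,1)}$. Define
$$v(\zeta)=\chi(\zeta)u(\zeta)+\iint E(a)\,b\!\left(\frac{2(\zeta-a)}{|a|}\right)da .$$
This vanishes for $|\zeta|\le5r$ and equals $u$ for $|\zeta|>15re^{1/\epsilon}$. Since $|\zeta-a|<|a|/2$ implies $2|\zeta|/3<|a|<2|\zeta|$, (9) gives
$$\nabla^2v\le1+\iint_{|\zeta-a|<|a|/2}\frac{4E(a)}{\pi|a|^2}\,da\le1+C\epsilon .$$
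Take $\epsilon$ small and $A=15e^{1/\epsilon}$. □

Set $c_0=\min\{1/(2A),1/100\}$. The next proposition is the main step.

**Proposition A.3.** *Let $1\le r\le c_0|y|$, and let $\mathcal X$ be a set of reals at mutual distance at least 1. Suppose that for every $x\in\mathcal X$ and $t\in[0,1]$ there is $z'=x'+iy'$ with*
$$|x'-x|\le r,\qquad |y'|\le|y|+r,\qquad |s_t(z')|\,e^{-y'^2/2}\ge e^{-r^2}.$$
*Then $\sum_{x\in\mathcal X}|Vg(x+iy)|^2\le Ce^{-r^2}N^2$.*

*Proof.* We may assume that $\mathcal X$ is finite and non-empty and, by conjugation, that $y>0$ and $y'\ge0$. In the first three steps, fix $t$ and $x$, and write $s=s_t$ and $z=x+iy$. Since $s\not\equiv0$, we have $\lambda_t>0$.

*Step 1: a weight.* Put $u_0=\eta^2/2-\log|s/2|$. Then $u_0\ge0$, $u_0-\eta^2/2$ is superharmonic, and $u_0(z')\le2r^2$. If $y'\ge y$, let $u=u_0$ and $z_0=z'$. Otherwise, let $a=(y+y')/2$, $z_0=x'+iy$, and
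$$u(\zeta)=\begin{cases}u_0(\zeta),&\eta\le a,\\ \min\{u_0(\zeta),\,u_0(\bar\zeta+2ia)\},&\eta>a.\end{cases}$$
The function $u-\eta^2/2$ is lower semicontinuous, and is superharmonic off the line $\eta=a$. On that line it satisfies the super-mean inequality, because $u=u_0$ there and $u\le u_0$ everywhere. So it is superharmonic.

In both cases $u(z_0)\le2r^2$, $|z_0-z|\le2r$ and $\operatorname{Im}z_0\ge y$. As $Ar\le y/2$, Lemma A.2 gives $v\ge0$ with
$$\nabla^2v\le11/10,\qquad v=0\text{ on }B(z,3r),\qquad v=u_0\text{ on }\{|\eta|\le1\}.$$
Define
$$\omega_x(\zeta)=1+(\operatorname{Re}\zeta-x)^2/25,\qquad \Phi=\eta^2-\tfrac53v-\log\omega_x .$$
Then $\nabla^2\Phi\ge2-\frac{11}6-\frac2{25}>\frac1{12}$, so $\Phi$ agrees almost everywhere with a subharmonic function.

*Step 2: a certificate.* The entire function $U=\varphi*\overline{e_z}$ satisfies $|U(\zeta)|e^{-\eta^2/2}=\gamma(0)e^{-|\zeta-z|^2/4}$. Therefore
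$$\iint_{|\zeta-z|\ge2r}|U|^2e^{-\eta^2}\omega_x\le Ce^{-r^2}.$$
Take a smooth cutoff $\chi$ that equals 1 on $B(z,2r)$, is supported in $B(z,3r)$, and has $|\nabla\chi|\le C$. Since $v=0$ on its support, Hörmander's theorem gives $W$ with $\bar\partial W=U\bar\partial\chi$ and $\iint|W|^2e^{-\Phi}\le Ce^{-r^2}$. The function $F=\chi U-W$ is entire. Since $v\ge0$,
$$\iint|U-F|^2e^{-\eta^2}\omega_x\le Ce^{-r^2}. \tag{10}$$
On the strip $|\eta|\le1$ we have $F=-W$ and $v=u_0$, so
$$\iint_{|\eta|\le1}|F|^2|s|^{-5/3}\omega_x\le Ce^{-r^2}. \tag{11}$$

*Step 3: behavior at the atoms.* We claim that
$$|F|^2\le Ce^{-r^2}s/\omega_x\quad\text{on a real neighborhood of the real zeros of }s. \tag{12}$$
Let $\mu$ be such a zero. As $s\ge0$, it has even order $2k$. Finiteness of (11) forces $F$ to vanish at $\mu$ to an order greater than $5k/3-1$. For $k\ge2$ this order exceeds $k$, so $|F|^2=o(s)$ at $\mu$.

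For $k=1$ we have $F(\mu)=0$. Put $\beta=s''(\mu)\in(0,C]$. By Cauchy's estimates, $|s'''|\le C$ on the strip. Thus $|s|\le C\beta^3$ on $B(\mu,c\beta)$, where $c\beta\le1$. By (11),
$$|F'(\mu)|^2\le C\beta^{-4}\iint_{B(\mu,c\beta)}|F|^2\le C\beta^{-4}\beta^5e^{-r^2}/\omega_x(\mu).$$
Since $|F|^2/s\to2|F'(\mu)|^2/\beta$ at $\mu$, (12) follows. The neighborhood depends on $t$ and $x$, but the constant does not.

*Step 4: moving along the segment.* By (4), $s_{t'}\to s_t$ uniformly as $t'\to t$. Also, $s_t$ is bounded away from zero outside any neighborhood of its real zeros. So, for $t'$ close enough to $t$, (12) holds $G_{t'}$-almost everywhere for every $x\in\mathcal X$.

Write $q=f_{t'}-f_t$. By (10) and Bargmann's theorem, $U-F=\varphi*b$ with $b\in L_2$. Since $F=0$ on the support of $G_t$,
$$\overline{Vq(z)}=\int U\,d(G_{t'}-G_t)=\int bq+\int F\,dG_{t'} .$$
Using (6), (10), (12) and Cauchy–Schwarz,
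$$|Vq(z)|^2\le Ce^{-r^2}\left(\iint\frac{|Vq|^2}{\omega_x}+\int\frac{s_t}{\omega_x}\,dG_{t'}\right).$$
Now $\sum_{x\in\mathcal X}1/\omega_x\le C$. With $m$ as in the proof of Proposition A.1, (3) therefore gives
$$\Big(\sum_{x\in\mathcal X}|V(f_{t'}-f_t)(x+iy)|^2\Big)^{1/2}\le Ce^{-r^2/2}\sqrt{(t'-t)(m(t')-m(t))}. \tag{13}$$

Every $t$ has a neighborhood of values $t'$ for which (13) holds. By compactness (Cousin's lemma), there is a partition $0=t_0<\dots<t_l=1$ such that (13) holds for each consecutive pair. Add these bounds using the triangle inequality. By Cauchy–Schwarz, the square roots sum to at most $\sqrt{m(1)-m(0)}=N$. □

*Proof of Theorem 2.1.* The bound $\|g\|_2\le N$ follows from (3). Let $T=\sqrt{\log(e/\delta)}$ and $C_0=2/c_0$. If $|y|\ge10T$, then (7) bounds the sum by $Ce^{-y^2/2}\le Ce^{-y^2/4}\delta^{20}$.

Otherwise, put $r=c_0|y|<T/10$. For $x\in\mathcal X$ we have $1\le R(x)\le r/2$, so $R(x)=R_{\psi_0}(x)$. By (2), there is a real $\mu$ with $|\mu-x|\le r/2$ and $s_0(\mu)\ge e^{-r^2/4}$. By (4),
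$$s_t(\mu)\ge e^{-r^2/4}-7e^{-50r^2}\ge e^{-r^2}\quad\text{for all }t.$$
Now apply Proposition A.3 with $z'=\mu$. □

*Proof of Theorem 2.2.* For sub-probability measures, (5) still gives $\|g\|_2^2\le2\|\varphi*(\psi_1-\psi_0)\|_\infty$. We can therefore supply any missing mass by a normal distribution whose variance tends to infinity, and assume that $\psi_0=\psi$ is a probability measure.

Let $\psi_1=K*\psi_0$ and $\kappa=|\mathbb E\xi|+\mathbb E\xi^2$. Since $\mathcal E$ is bounded in $L_2$, we may assume that $\kappa$ is positive and small. Put $T=\sqrt{\log(e/\kappa)}$ and $\tilde N=N+\kappa^{10}$. Taylor's formula and (4) give
$$|V(\psi_1-\psi_0)(\zeta)|\le C\kappa(1+\eta^2),\qquad N\le C\sqrt\kappa,\qquad \|K*f_0-f_0\|_2\le C\kappa. \tag{14}$$
With $\Gamma(a)=\langle\psi_0-f_0,\ g(\cdot+a)\rangle$, we have
$$N^2=\langle K*f_0-f_0,g\rangle+\mathbb E\,\Gamma(\xi)-\Gamma(0).$$
We will show that
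$$|\Gamma^{(j)}(a)|\le C(1+|a|)^{j+1}\tilde N,\qquad j=0,1,2. \tag{15}$$
Considering $|a|\le1$ and $|a|>1$ separately, this implies $|\Gamma(a)-\Gamma(0)-a\Gamma'(0)|\le Ca^2\tilde N$. Hence $N^2\le C\kappa\tilde N$, which gives $N\le C\kappa$.

To prove (15), let $D^*(z)=\sup_{|\zeta-z|\le1}|D_0(\zeta)|e^{-\eta^2/2}$. Then
$$D^*(x+iy)\le\rho(x):=\sup_{|x'-x|\le1}\varphi*(\psi_0+f_0)(x'),\qquad \int\rho\le C.$$
The inversion formula in (6), followed by Cauchy's estimate on a disc of radius $1/(1+|y|)$, gives
$$|\Gamma^{(j)}(a)|\le\iint|Vg(z)|\,|D_0^{(j)}(z-a)|e^{-y^2/2}\le C\iint(1+|y|)^j\,|Vg(z)|\,D^*(z-a).$$
The region $|y|\le(1+|a|)/c_0$ contributes at most $C(1+|a|)^{j+1}N$, because $|Vg|\le\|g\|_2$. The region $|y|\ge10T$ contributes at most $C\kappa^{10}$, by (7). In the remaining region, $r=c_0|y|$ lies in $[1+|a|,T/10]$, and there are two cases.

Where $D^*(z-a)\le4e^{-r^2}$, we have $D^*(z-a)\le2e^{-r^2/2}\sqrt{\rho(x-a)}$. By Cauchy–Schwarz and (6), these points contribute at most $C\|g\|_2$.

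Elsewhere there is $z'=x'+iy'$ with $|z'-(z-a)|\le1$ and $|D_0(z')|e^{-y'^2/2}>4e^{-r^2}$. By (4) and (14), for every $t$,
$$|s_t(z')|e^{-y'^2/2}\ge4e^{-r^2}-e^{-y'^2/2}-C\kappa T^2-C\sqrt\kappa\ge e^{-r^2}.$$
Here we used $|y'|\ge99r$ and $e^{-r^2}\ge(\kappa/e)^{1/100}$. Proposition A.3 gives $|Vg(z)|\le Ce^{-r^2/2}N$, so these points contribute at most $CN$. This proves (15).

For the lower bounds take $\psi=\varphi$. Both $\varphi$ and $K_h*\varphi$ are fixed by $P$. By Plancherel's theorem and dominated convergence,
$$K_h*\varphi-\varphi=-h\,\mathbb E\xi\,\varphi'+\tfrac12h^2\,\mathbb E\xi^2\,\varphi''+o(h^2)\quad\text{in }L_2.\qquad\square$$

The next lemma says that $\psi$ has no spikes at the scales that $P$ can resolve. Let $J(t)=\int_{-1}^1(1-|\xi|)\cos(\xi t)\,d\xi\ge0$ be the Fejér kernel.

**Lemma A.4.** *If $R$ is finite and $1\le R\le R_\psi(x)$, then $\psi([x-1/R,x+1/R])\le C/R$.*

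*Proof.* Take $x=0$. By (2), $s(\mu)\le\exp\{-(R-1-|\mu|)_+^2\}$. Since $\mu^2/4+(a-|\mu|)_+^2\ge a^2/5$ for $a\ge0$, we get $\int\varphi s\le Ce^{-(R-1)^2/5}$.

The non-negative function $H(t)=\gamma(t)J(Rt/3)$ is at least $c$ on $[-1/R,1/R]$, and $\int H\le C/R$. By (8), $H=\varphi*b$ with $|b|\le e^{R^2/9}\varphi$. Hence
$$\int H\,d\psi=\int H\cdot(P\psi+\lambda)-\int bs\le\frac CR+Ce^{R^2/9-(R-1)^2/5}\le\frac CR.\qquad\square$$

*Proof of Theorem 2.3.* *Upper bound.* If $d_p(\psi_0,\psi_1)\le\delta$, then $\|\varphi*(\psi_1-\psi_0)\|_\infty\le\delta$, so Theorem 2.1 applies. Put $T=\sqrt{\log(e/\delta)}$ and $\tilde N=N+\delta^{10}$.

For $j\in\mathbb Z$, the Fourier transform of $\varphi(\cdot-j)g$ is $y\mapsto Vg(j+iy)$. Cutting it at frequency $B_j=C_0R(j)$ gives $\varphi(\cdot-j)g=a_j+b_j$, where $a_j$ has spectrum in $[-B_j,B_j]$ and
$$\sum_j\|a_j\|_2^2\le CN^2,\qquad \|b_j\|_\infty+\|b_j'\|_\infty\le C\tilde N .$$
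Define
$$Q_j(x)^2=\int\frac{B_j\,|a_j(u)|^2}{(1+B_j|x-u|)^2}\,du .$$
The function $a_j$ is reproduced by convolution with a fixed Schwartz kernel rescaled to width $1/B_j$. Therefore $|a_j|+|a_j'|/B_j\le CQ_j$. Also $Q_j(t)\le(1+B_j|t-x|)Q_j(x)$. Considering $B_j|t-x|\le1$ and $B_j|t-x|>1$ separately, we obtain
$$|a_j(t)-a_j(x)|\le CB_j|t-x|\,Q_j(x). \tag{16}$$

Clearly $\|Q_j\|_\infty^2\le B_j\|a_j\|_2^2$. On $[j,j+1)$ we have $R_{\psi_0}\ge\max\{1,R(j)/2\}$. By Lemma A.4, each of its subintervals of length $1/B_j$ has $\psi_0$-mass at most $C/B_j$, and so
$$\int_{[j,j+1)}Q_j^2\,d\psi_0\le C\|a_j\|_2^2.$$
Set $Q=Q_j+\tilde N$ on $[j,j+1)$. Then
$$\|Q\|_{L_2(\psi_0)}\le C\tilde N,\qquad \|g\|_\infty+\|Q\|_\infty\le C\sqrt T\,\tilde N,\qquad |g(t)-g(x)|\le CT|t-x|\,Q(x).$$
The last inequality follows from (16) for $|t-x|\le1$, and from the bound on $\|g\|_\infty$ otherwise.

Take a coupling with $X\sim\psi_0$, $Y\sim\psi_1$ and $\|X-Y\|_{L_p}\le2\delta$, and let $p'$ be the conjugate exponent. By Hölder's inequality,
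$$N^2=\mathbb E[g(Y)-g(X)]\le C\delta T\|Q\|_{L_{p'}(\psi_0)}\le C\delta\,T^{1+(1/p-1/2)_+}\tilde N .$$
This gives the upper bound.

*Lower bound.* Let $B=T/2$, and let $a(t)$ be either $J(Bt)$ or $\cos(Bt)$. Put
$$k_\tau=\varphi*\gamma-\tau(\gamma a)'. \tag{17}$$
By (8), $(\gamma a)'=\varphi*b$ with $\int b=0$ and $|b(\mu)|\le e^{B^2}(2B+|\mu|)\varphi(\mu)\le CBe^{B^2}\gamma(\mu)$. For small $\delta$ and $|\tau|\le\delta B$, it follows that $k_\tau$ is a probability density in $\mathcal E$ and that $k_\tau\ge k_0/2\ge c\gamma$.

These densities solve the continuity equation with the smooth velocity field $\gamma a/k_\tau$, which is bounded by $C|a|$. Coupling along its flow gives
$$d_p(k_0,k_\tau)\le C|\tau|\min\{\|a\|_p,1\}.$$
For $p\le2$, take $a=J(B\,\cdot)$ and $\tau=c\delta B^{1/p}$. Then $\|a\|_p\le CB^{-1/p}$ and $\|(\gamma a)'\|_2\ge cB^{1/2}$. For $p\ge2$, take $a=\cos(B\,\cdot)$ and $\tau=c\delta$. Then $\|(\gamma a)'\|_2\ge cB$. In both cases $d_p(k_0,k_\tau)\le\delta$, and $\|Pk_\tau-Pk_0\|_2=\tau\|(\gamma a)'\|_2$ has the required order. □

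*Proof of Theorem 2.4.* Take $\psi_0=\psi$, $\psi_1=\psi_n$ and $\delta=n^{-1/4}$. Since $\|\varphi'\|_1\le1$, the quantity $\|\varphi*(\psi_n-\psi)\|_\infty$ is at most the Kolmogorov distance between $\psi_n$ and $\psi$. This exceeds $\delta$ with probability at most $2e^{-2\sqrt n}$ [Massart, 1990], and that event contributes $O(1/n)$ to the risk.

Off that event, apply Theorem 2.1. The function $R$ and the region $\Omega=\{x+iy:|y|<C_0R(x)\}$ are deterministic. Averaging over translates of the integer lattice gives, for some absolute $c_1>0$,
$$\iint_{\Omega^c}|Vg|^2e^{c_1y^2}\le C(N+\delta^{10})^2 .$$
By (6) and Cauchy–Schwarz,
$$N^2\le\iint|V(\psi_n-\psi)|\,|Vg|\le CZ\,(N+\delta^{10}),\qquad Z^2=\iint|V(\psi_n-\psi)|^2\left(1_\Omega+e^{-c_1y^2}\right).$$
Thus $\|g\|_2^2\le C(Z^2+n^{-5})$. Now
$$\mathbb E|V(\psi_n-\psi)(x+iy)|^2\le\frac1n\int\varphi(t-x)^2\,\psi(dt),\qquad 1\le R(x)\le R(t)(1+|x-t|).$$
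So $\mathbb EZ^2\le(C/n)\int R\,d\psi$, which proves the first claim.

If $\lambda>0$, every interval of length $2/\lambda$ contains a point where $\varphi*\psi\le\lambda/2$, and at this point $s\ge\lambda/2$. Hence $R_\psi\le1+1/\lambda+\sqrt{\log(2/\lambda)}\le C/\lambda$. □

*Proof of Theorem 2.5.* Constants may now depend on the tail condition. Write $\ell=\ell(\Delta)$. For small $\Delta_0$, we have $\ell^2\ge\log(1/\Delta)$.

*Upper bound.* By Theorem 2.4, it suffices to show that $R_\psi\le C\ell$ when $\ell$ is finite. By Markov's inequality, there is $S\le C\ell$, $S\ge1$, with $\int_{|\mu|>S}\varphi*\psi\le\Delta/4$. Since $\int D=0$ and $D\le\min\{\lambda,\varphi*\psi\}$,
$$\Delta\le\|D\|_1=2\int D_+\le4S\lambda+\Delta/2 .$$
Thus $\lambda\ge\Delta/(8S)$. For any $x$, the set $[x-3S,x+3S]\setminus[-S,S]$ has length at least $4S$, so it contains a point where $\varphi*\psi\le\Delta/(16S)$. At this point $s\ge\Delta/(16S)$. Therefore
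$$R_\psi\le1+3S+\sqrt{\log(16S/\Delta)}\le C\ell.$$

*The hard family.* If $\ell=\infty$, replace it from here on by $\max\{1/\Delta,\sqrt{\log n}\}$. Put
$$L=8\ell,\qquad k=\min\left\{\lfloor\ell\rfloor,\ \left\lceil\tfrac14\sqrt{\log n}\,\right\rceil\right\},\qquad \tau=e^{-2k^2}.$$
For $\theta\in[-\tau,\tau]^k$, let
$$q_\theta(t)=\gamma(t)\Big\{1+\sum_{j\le k}\theta_j\sin(jt)\Big\}.$$
By (8) and $ke^{-k^2}\le1/2$, this is a probability density in $\mathcal E$ whose mixing density lies between $\varphi/2$ and $2\varphi$. We contaminate it with a flat background and a point mass:
$$\psi_\theta=(1-\varepsilon)q_\theta+\varepsilon Q,\qquad Q=\beta1_{[-L,L]}+(1-2L\beta)\delta_{2L},\qquad \beta=\frac{1-2^{-1/2}}{2L+\sqrt{2\pi}} .$$
Here $\varepsilon=A_1\Delta\le1/2$ for a large absolute constant $A_1$.

We check that $\psi_\theta\in\mathcal C_\Delta$. The tail condition holds for large $M$ and small $\Delta_0$, because $q_\theta\le2\gamma$ and, in the two respective cases,
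$$\varepsilon\exp\{(2L)^\alpha/M\}\le A_1\Delta^{1-256/M},\qquad \varepsilon(2L)^p=A_116^p .$$
The function $b=\varphi-\frac65\gamma$ satisfies $|b|\le1$ and $\varphi*b(t)\ge-e^{-t^2/6}$. Since $\sqrt{4/3}<6/5<\sqrt{3/2}$, it also satisfies $\gamma*b\le0$ and $\varphi*b(0)>0$. Testing $\varphi*(\psi_\theta-f)$ against $b(\cdot-2L)$, for $f\in\mathcal E$, gives
$$\Delta(\psi_\theta)\ge c\varepsilon-Ce^{-L^2/6}\ge\Delta,$$
where these two constants are absolute.

*Its projection.* Write $\psi_\theta=f^\circ_\theta+\varepsilon\nu$, where
$$f^\circ_\theta=(1-\varepsilon)q_\theta+\varepsilon\varphi(\cdot-2L)\in\mathcal E,\qquad \nu=Q-\varphi(\cdot-2L).$$
We have $\varphi*\nu=\beta\,\varphi*1_{[-L,L]}+\sigma(\cdot-2L)$, with $\sigma=(2^{-1/2}+\sqrt{2\pi}\beta)\varphi-\gamma$. This function satisfies
$$\sigma(0)=\beta,\qquad -e^{-t^2/4}\le\sigma(t)\le\beta e^{-t^2/2}.$$
Splitting at $3L/2$ shows that $\varphi*\nu\le\beta+e^{-L^2/8}$ everywhere. Also, $\varphi*\nu\ge\beta-Ce^{-L^2/8}$ on $[-L/2,L/2]\cup\{2L\}$. This set carries all but $Ce^{-L^2/8}$ of the mixing measure of $f^\circ_\theta$, and $|\varphi*\nu|\le1$. By (5),
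$$\|P\psi_\theta-f^\circ_\theta\|_2^2\le\varepsilon\langle\nu,\ P\psi_\theta-f^\circ_\theta\rangle\le Ce^{-L^2/8}. \tag{18}$$

*The information bound.* The error in (18) may be much larger than $1/n$, so we cannot simply replace $P\psi_\theta$ by $f^\circ_\theta$. We use (18) to control an average derivative instead.

Let $b_j(t)=1_{[-\pi,\pi]}(t)\sin(jt)/(\pi\gamma(t))$. By Bessel's inequality, $\sum_j\langle b_j,f\rangle^2\le C\|f\|_2^2$ for every $f\in L_2$. The function $\Lambda_j(\theta)=\langle b_j,P\psi_\theta\rangle$ is Lipschitz by (3). By (18),
$$\Lambda_j(\theta)=(1-\varepsilon)\theta_j+\text{const}+O(e^{-L^2/16}).$$
Give the $\theta_j$ independent priors with density $\Pi(u)=\tau^{-1}\cos^2(\pi u/(2\tau))$ on $[-\tau,\tau]$. This density has Fisher information $\pi^2/\tau^2$, and $\int|\Pi'|=2/\tau\le2e^{L^2/32}$. Holding the other coordinates fixed and integrating by parts,
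$$\int\partial_j\Lambda_j\,\Pi\,d\theta_j\ge\tfrac12-Ce^{-L^2/32}\ge\tfrac14 .$$
One observation has Fisher information at most $\int\gamma^2/q_\theta\le2$ for $\theta_j$.

The van Trees inequality [Gill and Levit, 1995] bounds the Bayes squared error for an absolutely continuous function of a scalar parameter. The error is at least the square of the function's mean derivative, divided by the sum of the prior information and the mean sample information. Hence, for any estimator $\hat f$,
$$\mathbb E\langle b_j,\hat f-P\psi_\theta\rangle^2\ge\frac{1/16}{2n+\pi^2e^{4k^2}}\ge\frac cn,$$
where we used $4k^2\le\frac12\log n+8$. Summing over $j$ gives Bayes risk at least $ck/n$, as required. □

*Proof of Theorem 3.1.* The upper bound follows from Theorem 2.3, since $d_\infty(\psi,H_w\psi)\le w$.

For the lower bound, use (17) with $\delta=w$, $a=\cos(B\,\cdot)$ and $\tau=w/4$. The function $b=\gamma a/k_0=\sqrt{3/2}\,e^{-t^2/12}\cos(Bt)$ satisfies $\tau|b|<w/2$ and $|b'|\le CB$. Let $I_j$ be the bins and $x_j$ their centers, and put
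$$\psi_\pm=\sum_j\Big(\int_{I_j}k_0\Big)\,\delta_{x_j\pm\tau b(x_j)} .$$
These two measures have the same histogram.

Fix a sign and let $q=P\psi_\pm-k_{\pm\tau}$. Integration by parts gives $\langle k_{\pm\tau},q\rangle=\int k_0\,(q\pm\tau bq')$. Also $\left|\int_{I_j}(t-x_j)k_0\right|\le w^2\int_{I_j}|k_0'|$. By (3) and Taylor expansion in each bin,
$$\|q\|_2^2\le\langle\psi_\pm-k_{\pm\tau},q\rangle\le Cw^2B\left(\|q'\|_\infty+\|q''\|_\infty\right).$$
The Fourier transform of $q$ is bounded by $2e^{-\xi^2/2}$. Fourier inversion and Hölder's inequality therefore give $\|q'\|_\infty+\|q''\|_\infty\le C\|q\|_2^{1/2}$. Thus $\|q\|_2\le C(w^2B)^{2/3}=o(w)$, and
$$\|P\psi_+-P\psi_-\|_2\ge2\tau\|(\gamma a)'\|_2-o(w)\ge cw\sqrt{\log(1/w)} .$$
Any function of the common histogram is at least half this far from one of the two projections. □
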